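\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\rad}{\mathsf{rad}}
\newcommand{\spn}{\operatorname{sp}}
\newcommand{\SSS}{\mathcal{S}}
\newcommand{\AAA}{\mathcal{A}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\Reg}{\textup{Dyn-Reg}_T}
\newcommand{\sw}{\texttt{SWUCRL2-CW}}
\newcommand{\borl}{\texttt{BORL}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Short Regret Analysis for Non-Stationary Markov Decision Processes:\\ One Block at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the dynamic regret theorem of Cheung, Simchi-Levi and Zhu for sliding window UCRL2 with confidence widening (\sw). The algorithm and the assumptions are unchanged. The proof sorts fixed blocks of time by a deterministic test, and charges estimation, planning and policy switching to a single sum. It gives explicit constants and needs only four of the eight terms of the original bound. It also covers zero widening. As a result, plain sliding window UCRL2, with the same confidence radii and a retuned window, already meets the guarantee proved for the widened algorithm.
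\end{abstract}

\section{Introduction}
Consider a decision-maker (DM) who controls an unknown Markov decision process (MDP) whose rewards and transitions drift within given variation budgets. She builds confidence regions from her last $W$ observations, follows the best policy of the most favorable model in them, and replans from time to time. A bound on her regret has to deal with three issues:
\begin{itemize}
\item \textbf{Estimation:} The favorable model differs from the true one.
\item \textbf{Switching:} Each change of policy can cost as much as the span of the optimistic bias vector.
\item \textbf{Drift:} This span is at most the diameter if the regions contain the true transition kernel, but old data can push the kernel out of them.
\end{itemize}

\citet{CSZ20} showed that the third issue is real: every model in the regions may have a large diameter although every true MDP has diameter one. They widened the transition regions by a constant $\eta$, and proved in their Theorem 1 that the resulting algorithm has dynamic regret of order $T^{3/4}$. Their proof uses twelve lemmas. It follows the random episodes at whose start the true kernel is missed, extracts a well-separated subfamily greedily, and enlarges this family to cover the rest. On the other episodes it compares the optimistic, the window-averaged and the current MDP.

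In this paper, we prove the theorem with three short lemmas and one proposition. Table~\ref{tab} compares the two arguments.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|p{6.4cm}|p{5.2cm}|}
\hline
& \citet{CSZ20} & This paper\\
\hline
Locating drift & Packing and covering of random episodes (Lemmas 6--8) & One deterministic test per block\\
\hline
Optimism & Perturbation from the averaged kernel (Lemmas 3--5, 10) & The current kernel is in the regions\\
\hline
Switching & Separate doubling count (Lemma 12) & Absorbed in the sum of radii\\
\hline
Sum of radii & Lemma 11, using a lemma from UCRL2 & $\sum_{k\le n}k^{-1/2}\le 2\sqrt n$\\
\hline
Concentration & Self-normalized bound, Azuma--Hoeffding & Azuma--Hoeffding\\
\hline
\end{tabular}
\caption{Steps of the original proof and what replaces them.}\label{tab}
\end{table}

\subsection{Summary of Main Contributions}
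\begin{itemize}
\item We prove a stronger form of the main theorem of \citet{CSZ20}, both for general $(W,\eta)$ and for their tuned values (Theorem~\ref{thm:main}). The whole proof is in Appendices~\ref{app:mdp}--\ref{app:main}. The only inequality it imports is that of Azuma and Hoeffding.
\item Two observations remove most of the work. First, the algorithm already ends an episode at every multiple of $W$. A block between two such times either has enough drift to pay for all its steps, or keeps the current kernel in the regions at \emph{every} step. Second, an episode that ends inside a block has already spent enough on estimation to pay for the switch.
\item We deduce that the tuned guarantee is also attained with $\eta=0$ (Corollary~\ref{cor}), and we recover the parameter-free guarantee (Theorem~\ref{thm:borl}).
\end{itemize}

\section{Problem Formulation}
\subsection{Notations}
We write $[n]=\{1,\dots,n\}$. The set of probability vectors on $\SSS$ is $\Delta^\SSS$, and the span of $u\in\mathbb R^\SSS$ is $\spn(u)=\max u-\min u$. The symbol $O(\cdot)$ hides absolute constants, and $\tilde O(\cdot)$ also hides logarithmic factors.

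\subsection{Learning Protocol}
\noindent\textbf{Model Primitives:} There are $S\ge2$ states $s\in\SSS$, each with a finite action set $\AAA_s$, and $SA$ state-action pairs $x=(s,a)$ in total. Mean rewards $r_t(x)\in[0,1]$ and transition distributions $p_t(x)\in\Delta^\SSS$, for $t\in[T]$, are fixed in advance and hidden from the DM. At time $t$ she sees $s_t$ and plays a pair $x_t=(s_t,a_t)$. Given the history up to that moment, $s_{t+1}$ has law $p_t(x_t)$ and the reward $R_t$ is $1$-sub-Gaussian with mean $r_t(x_t)$.

\smallskip\noindent\textbf{Variation Budgets:} Put
\[
B_{r,t}=\max_x|r_{t+1}(x)-r_t(x)|,\qquad B_{p,t}=\max_x\|p_{t+1}(x)-p_t(x)\|_1,
\]
and let $B_r,B_p$ be their sums over $t<T$. We abbreviate $B=B_r+B_p+1$, so that $1\le B\le 3T$.

\smallskip\noindent\textbf{Dynamic Regret:} With $\rho_t^*$ the optimal long-run average reward of the stationary MDP $(r_t,p_t)$, let
\[
\Reg=\sum_{t=1}^T\bigl(\rho^*_t-r_t(x_t)\bigr).
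\]
Each summand is at most $1$. Like the original proof, ours bounds this random quantity with high probability. A bound on its mean follows by adding $T$ times the failure probability.

\begin{assumption}
Each kernel $p_t$ has diameter at most $D=D_{\max}$. That is, for all $s\ne s'$, some stationary policy leads from $s$ to $s'$ in expected time at most $D$ when the kernel is held at $p_t$. In particular, $D\ge1$.
\end{assumption}

\section{Related Works}
\subsection{RL in Stationary MDPs}
The outline of our argument is that of \citet{JOA10} for UCRL2: optimism, a bound on the span by the diameter, and a telescoping sum with a martingale remainder. Lemma~\ref{lem:mdp} is a standard fact from that analysis, which we reprove. Controlling an $\ell_1$ error by a union bound over sign vectors goes back to \citet{W03}. Summing the radii visit by visit, using that counts at most double, is also a known device; see for example \citet{OGNJ17}.

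\subsection{RL in Non-Stationary MDPs}
The only earlier proof of the theorem that we know is that of its authors \citep{CSZ20,CSZ23}. The closest other analyses concern different algorithms. For piecewise-stationary MDPs, \citet{JOA10} and \citet{GOA18} give up the stretches of time affected by a change, and the latter sum sliding window radii over batches of about $W$ steps. \citet{OGA19} restart UCRL2 and widen its regions by the variation of the current phase, which they assume known, so that the regions contain every MDP of the phase. Our test on blocks combines these two ideas. All three analyses bound the number of episodes by a separate doubling argument.

\citet{WL21} obtain the better rate $B^{1/3}T^{2/3}$ when $B$ or $D$ is known, using adaptive widening inside a multi-scale restarting scheme. Their principle of asking for guarantees only when the drift is below the statistical error is close to our use of the slack in the radius. In finite-horizon MDPs, where value functions are bounded in advance, \citet{MZZSB} show that a drift bonus can be omitted. Neither result bounds the regret of \sw.

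\section{Sliding Window UCRL2 with Confidence Widening}
In this section, we recall the algorithm of \citet{CSZ20} and state our results on it.

\subsection{Design Overview}
The inputs are an integer window $W\ge1$, a widening $\eta\ge0$ and $\delta\in(0,1)$. Put $L=\log(SAT/\delta)\ge\log2$. We call the nonempty sets $[T]\cap[jW,(j+1)W)$, $j=0,1,\dots$, the \emph{blocks}.

Time is divided into episodes. The \emph{window} of an episode that starts at time $\tau$ is $[T]\cap[\tau-W,\tau)$. Let $N(x)$ be the number of plays of $x$ in the window, and let $N^+(x)=\max\{1,N(x)\}$. Note that $N^+(x)\le\min\{W,\tau\}$. We omit the episode from the notation: a quantity used at time $t$ is the one computed at the start of the episode containing $t$.

During an episode the DM follows one policy $\tilde\pi$. The next episode starts at the first $t>\tau$ such that $W$ divides $t$, or the pair $x=(s_t,\tilde\pi(s_t))$ has already been played $N^+(x)$ times since $\tau$. We use only two consequences of this rule:
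\begin{itemize}
\item[(E1)] An episode lies within one block and plays each pair $x$ at most $N^+(x)$ times.
\item[(E2)] An episode that is not the last of its block plays some pair $x$ exactly $N^+(x)$ times.
\end{itemize}

\subsection{Policy Construction}
\subsubsection{Confidence Regions}
Let $\hat r(x)$ and $\hat p(x)$ be the empirical mean reward and next-state distribution over the plays of $x$ in the window, both zero if $N(x)=0$. The regions are
\begin{align*}
H_r(x)&=\{y\in[0,1]:|y-\hat r(x)|\le\rad_r(x)\}, & \rad_r(x)&=2\sqrt{2L/N^+(x)},\\
H_p(x)&=\{q\in\Delta^\SSS:\|q-\hat p(x)\|_1\le\rad_p(x)+\eta\}, & \rad_p(x)&=2\sqrt{2SL/N^+(x)}.
\end{align*}
If $N(x)=0$, they are all of $[0,1]$ and $\Delta^\SSS$. Let $\tilde r(x)=\max H_r(x)$, or any number in $[0,1]$ if $H_r(x)$ is empty.

\subsubsection{Extended Value Iteration (EVI)}
Starting from $u_0=0$, EVI iterates $u_{i+1}=\TT u_i$, where
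\[
(\TT u)(s)=\max_{a\in\AAA_s}\ \max_{q\in H_p(s,a)}\{\tilde r(s,a)+q\cdot u\},
\]
until $\spn(u_{i+1}-u_i)\le\tau^{-1/2}$.\footnote{EVI stops whenever the regions contain a communicating kernel \citep[Theorem 7]{JOA10}. Here the radii are positive, so they contain a kernel with all entries positive. This is needed only for the algorithm to be well defined.} It returns $\gamma=u_i$, the number $\tilde\rho=\max(\TT\gamma-\gamma)$, and a policy $\tilde\pi$ that attains the maxima in $\TT\gamma$. For every state $s$,
\begin{equation}\label{eq:evi}
\tilde\rho-\tau^{-1/2}\le(\TT\gamma)(s)-\gamma(s)\le\tilde\rho\le1 .
\end{equation}
The last inequality holds because $\TT$ is nonexpansive in the maximum norm and $\|u_1-u_0\|_\infty\le1$.

\subsection{Performance Analysis: One Block at a Time}
If $N(x)\ge1$, let $\bar r(x)$ and $\bar p(x)$ be the averages of $r_t(x)$ and $p_t(x)$ over the times $t$ in the window at which $x$ was played. Sampling noise uses only half of the transition radius.

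\begin{lemma}\label{lem:conf}
Let $\EE$ be the event that, in every episode and for every $x$ with $N(x)\ge1$,
\[
|\hat r(x)-\bar r(x)|\le\rad_r(x),\qquad \|\hat p(x)-\bar p(x)\|_1\le\tfrac12\rad_p(x).
\]
Then $\Pr[\EE]\ge1-3\delta$.
\end{lemma}

The proof is in Appendix~\ref{app:conf}. The other half of the radius and the widening are left to absorb drift. For a block $I$, let $I^+$ be the union of $I$ and the preceding block, if any. It contains the window of every episode in $I$. Let $v_r(I)$ and $v_p(I)$ be the sums of $B_{r,t}$ and $B_{p,t}$ over those $t$ with $t,t+1\in I^+$. Each $t$ is counted for at most two blocks, so
\begin{equation}\label{eq:budget}
\sum_I v_r(I)\le2B_r,\qquad\sum_I v_p(I)\le2B_p .
\end{equation}
We call $I$ \emph{calm} if
\[
v_p(I)\le\bar\eta:=\eta+\sqrt{2SL/W}.
\]
This does not depend on the trajectory. In a calm block, the errors of estimation and planning at time $t$ are bounded by a multiple of the weight $w_t=N^+(x_t)^{-1/2}$.

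\begin{proposition}\label{prop:step}
On $\EE$, at every time $t$ in a calm block $I$ we have $\spn(\gamma)\le D$ and
\[
\rho_t^*-r_t(x_t)\le p_t(x_t)\cdot\gamma-\gamma(s_t)+2v_r(I)+D\eta+8D\sqrt{SL}\,w_t .
\]
\end{proposition}

The proof is in Appendix~\ref{app:step}. We can now state the main result.

\begin{theorem}\label{thm:main}
For every $W\in[T]$ and $\eta\ge0$, with probability at least $1-4\delta$, the \sw{} algorithm satisfies
\begin{equation}\label{eq:main}
\Reg\le\frac{2B_pW}{\eta+\sqrt{2SL/W}}+4B_rW+D\eta T+55D\,\frac{S\sqrt{AL}\;T}{\sqrt W}.
\end{equation}
Let $W^*=3S^{2/3}A^{1/2}\sqrt{T/B}$ and $\eta^*=\sqrt{(B_p+1)W^*/T}$. For $W=\lceil W^*\rceil$ and $\eta=\eta^*$, with the same probability,
\begin{equation}\label{eq:tuned}
\Reg=\tilde O\bigl(D\,(B_r+B_p+1)^{1/4}S^{2/3}A^{1/2}T^{3/4}\bigr).
\end{equation}
\end{theorem}

\begin{proof}[Proof Sketch]
A block that is not calm costs at most $W\le Wv_p(I)/\bar\eta$. In a calm block we sum Proposition~\ref{prop:step}. The terms in $\gamma$ leave a martingale and at most $D$ per episode. Every episode but the last has total weight at least $1$, so it remains only to bound $\sum_{t\in I}w_t$, which is at most $\sqrt{8SAW}$. Appendix~\ref{app:main} gives the complete proof.
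\end{proof}

\begin{remark}
For $\eta>0$, Theorem 1 of \citet{CSZ20} consists of \eqref{eq:tuned} and the bound
\[
\tilde O\Bigl(\frac{B_pW}{\eta}+B_rW+\frac{\sqrt{SA}\,T}{\sqrt W}+D\Bigl[B_pW+\frac{S\sqrt A\,T}{\sqrt W}+T\eta+\frac{SAT}{W}+\sqrt T\Bigr]\Bigr).
\]
Each term of \eqref{eq:main} is dominated by one of these. In particular, the terms $DB_pW$ and $DSAT/W$ are not needed.
\end{remark}

\begin{remark}
The condition $W\le T$ is implicit in that statement. With $W=(SA)^2T$, $\eta=1/T$ and negligible budgets, it would give $\tilde O(D\sqrt T)$, which for large $A$ contradicts the lower bound $\Omega(\sqrt{DSAT})$ of \citet{JOA10}. If $W>T$, there is a single block and $N^+\le T$, and our proof gives \eqref{eq:main} with $T$ in place of $W$.
\end{remark}

\section{Bandit-over-Reinforcement Learning: Unknown Budgets}
The \borl{} algorithm of \citet{CSZ20} cuts time into phases of length $H=\lceil3S^{2/3}A^{1/2}T^{1/2}\rceil$. In each phase, the bandit algorithm EXP3.P \citep{ACFS02} picks $(W,\eta)$ from a set $J$, and \sw{} is restarted with these parameters and the same $L$. The gain reported to EXP3.P is the total reward of the phase divided by $H$. We clip this gain to $[0,1]$, which changes nothing if the rewards lie in $[0,1]$.

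The set $J$ is a product of two geometric grids with bounded ratios, and $|J|=O(\log^2(SAT))$. The windows, rounded to integers, run from $1$ to $H$. The widenings run from $S^{1/3}A^{1/4}/(2\sqrt T)$ to $S^{1/3}A^{1/4}$.

\begin{theorem}\label{thm:borl}
With probability $1-O(\delta)$, the \borl{} algorithm satisfies \eqref{eq:tuned}.
\end{theorem}

The reduction to Theorem~\ref{thm:main} is due to \citet{CSZ20}, and we claim no simplification of it. It is included in Appendix~\ref{app:borl} for completeness.

\section{The Role of Widening under Drift}
The denominator in \eqref{eq:main} stays positive at $\eta=0$, because a window holds at most $W$ samples and so the radii cannot become arbitrarily small.

\begin{corollary}\label{cor}
Let $\eta=0$ and $W=\lceil W_0\rceil$, where $W_0=S^{3/4}A^{1/4}\sqrt{T/B}$. With probability at least $1-4\delta$,
\[
\Reg=\tilde O\bigl(D\,B^{1/4}S^{5/8}A^{3/8}T^{3/4}\bigr).
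\]
\end{corollary}
\begin{proof}
Put $Z=B^{1/4}S^{5/8}A^{3/8}T^{3/4}$. Since $\Reg\le T$, we may assume $Z\le T$. Then $BW_0\le Z^2/T\le Z\le T$, so $W\le T$. Also $W_0\ge1/2$, so $W\le2W_0$. Now apply \eqref{eq:main} and use $BW_0^{3/2}/\sqrt S=S\sqrt A\,T/\sqrt{W_0}=Z$.
\end{proof}

This bound is at least as good as \eqref{eq:tuned}. It is consistent with the example in Proposition~3 of \citet{CSZ20}: there the kernel moves by a constant within one window, and the budget pays for such blocks. \citet{CSZ23} also dispense with widening, but under an additional lower bound on one-step transition probabilities. The corollary relies on the factor $\frac12$ in Lemma~\ref{lem:conf}, so it makes no claim about radii with no slack at all.

\section{Conclusion}
The regret of \sw{} can be bounded block by block. A block with much drift is charged to the budget. In every other block the current kernel stays in the confidence regions, and one sum of weights pays for estimation, planning and switching. The widening only raises the threshold between the two kinds of block, at a price of $D\eta$ per step.

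\appendix

\section{A Standard Fact about MDPs}\label{app:mdp}
\begin{lemma}\label{lem:mdp}
Let $(r,p)$ be a stationary MDP with $r\ge0$ and diameter at most $D$. Suppose that $\rho\le1$ and $r(s,a)+p(s,a)\cdot\gamma\le\rho+\gamma(s)$ for all $(s,a)$. Then its optimal average reward is at most $\rho$, and $\spn(\gamma)\le D$.
\end{lemma}
\begin{proof}
Under any policy in this MDP, $\gamma(s_{n+1})+\sum_{i=1}^n(r(x_i)-\rho)$, $n\ge0$, is a supermartingale with bounded increments. Taking expectations, dividing by $n$ and letting $n\to\infty$ gives the first claim. For the second, start at $s$, follow a policy that reaches $s'$ in expected time at most $D$, and stop on arrival. Since $r-\rho\ge-1$, optional stopping gives $\gamma(s')-D\le\gamma(s)$.
\end{proof}

\section{Proof of Lemma~\ref{lem:conf}}\label{app:conf}
We use the Azuma--Hoeffding inequality in the following form. If $\xi_1,\dots,\xi_n$ are adapted to a filtration $(\mathcal G_i)$ and $\mathbb E[e^{\lambda\xi_i}\mid\mathcal G_{i-1}]\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$, then
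\begin{equation}\label{eq:azuma}
\Pr\bigl[\xi_1+\dots+\xi_n>\sigma\sqrt{2n\ell}\,\bigr]\le e^{-\ell}\qquad(\ell>0).
\end{equation}
The hypothesis holds if, given $\mathcal G_{i-1}$, the variable $\xi_i$ has mean zero and lies in an interval of length $2\sigma$.

Fix a pair $x$ and $\tau,n\in[T]$. Let $t_1<\dots<t_n$ be the first $n$ times $t\ge\tau-W$ at which $x$ is played. Whether $x_t=x$ is known before $R_t$ and $s_{t+1}$ are drawn. Hence \eqref{eq:azuma} applies with $\sigma=1$ to each of the sequences
\[
\pm\bigl(R_{t_i}-r_{t_i}(x)\bigr)\qquad\text{and}\qquad\theta(s_{t_i+1})-p_{t_i}(x)\cdot\theta,\quad\theta\in\{-1,1\}^\SSS,
\]
where a term is $0$ if the $i$th play never occurs. Take $\ell=4L$ for the first kind and $\ell=SL$ for the second. Outside the exceptional events, the sums are at most $2\sqrt{2nL}$ and $\sqrt{2nSL}$ respectively. If an episode starts at $\tau$ with $N(x)=n$, dividing by $n$ and maximizing over the signs gives the two required inequalities. Since $2e^{-L}\le1$ and $S\ge2$, a union bound over $x,\tau,n$ and the signs gives
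\[
1-\Pr[\EE]\le SAT^2\bigl(2e^{-4L}+(2e^{-L})^S\bigr)\le6SAT^2e^{-2L}=\frac{6\delta^2}{SA}\le3\delta.\tag*{\qedsymbol}
\]

\section{Proof of Proposition~\ref{prop:step}}\label{app:step}
Write $v_r=v_r(I)$. We first claim that, for every pair $x$,
\begin{equation}\label{eq:inside}
p_t(x)\in H_p(x)\qquad\text{and}\qquad -v_r\le\tilde r(x)-r_t(x)\le v_r+2\rad_r(x).
\end{equation}
This is clear if $N(x)=0$, since then $H_p(x)=\Delta^\SSS$ and $\tilde r(x)=1\le\rad_r(x)$. Otherwise, the time $t$ and the window both lie in $I^+$. As $I$ is calm and $N^+(x)\le W$,
\[
\|\bar p(x)-p_t(x)\|_1\le v_p(I)\le\eta+\tfrac12\rad_p(x),\qquad |\bar r(x)-r_t(x)|\le v_r .
\]
On $\EE$ we have $\|\hat p(x)-\bar p(x)\|_1\le\frac12\rad_p(x)$. We also have $\bar r(x)\in H_r(x)$, so that $0\le\tilde r(x)-\bar r(x)\le2\rad_r(x)$. The claim follows.

Since $p_t$ lies in the regions, \eqref{eq:evi} gives $\tilde r(s,a)+p_t(s,a)\cdot\gamma\le(\TT\gamma)(s)\le\tilde\rho+\gamma(s)$ for all $(s,a)$. Apply Lemma~\ref{lem:mdp} to the MDP $(\tilde r,p_t)$. As $r_t\le\tilde r+v_r$, we obtain
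\[
\spn(\gamma)\le D,\qquad\rho_t^*\le\tilde\rho+v_r .
\]

By the choice of $a_t$, we have $(\TT\gamma)(s_t)=\tilde r(x_t)+q\cdot\gamma$ for some $q\in H_p(x_t)$. The probability vectors $q$ and $p_t(x_t)$ lie in the same ball, so
\[
(q-p_t(x_t))\cdot\gamma\le\tfrac12\|q-p_t(x_t)\|_1\spn(\gamma)\le D\bigl(\rad_p(x_t)+\eta\bigr).
\]
Using the first inequality of \eqref{eq:evi}, and then \eqref{eq:inside},
\begin{align*}
\rho_t^*-r_t(x_t)&\le v_r+\tilde r(x_t)-r_t(x_t)+q\cdot\gamma-\gamma(s_t)+\tau^{-1/2}\\
&\le p_t(x_t)\cdot\gamma-\gamma(s_t)+2v_r+D\eta+\bigl[2\rad_r(x_t)+D\,\rad_p(x_t)+\tau^{-1/2}\bigr].
\end{align*}
Since $N^+(x_t)\le\tau$, the bracket is at most $(4\sqrt{2L}+2D\sqrt{2SL}+1)w_t$. This is at most $8D\sqrt{SL}\,w_t$, because $S\ge2$, $D\ge1$ and $SL\ge1$.\qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Let $w(I)=\sum_{t\in I}w_t$.

\begin{lemma}\label{lem:count}
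Every block $I$ contains at most $1+w(I)$ episodes, and $w(I)\le\sqrt{8SAW}$.
\end{lemma}
\begin{proof}
By (E2), each episode but the last plays some pair $x$ exactly $N^+(x)$ times. These plays contribute $\sqrt{N^+(x)}\ge1$ to $w(I)$, which proves the first claim.

Suppose that time $t$ is the $k$th play of $x$ in $I$. At most $N^+(x)$ of these $k$ plays belong to the current episode, by (E1), and the others lie in its window. Thus $k\le2N^+(x)$, that is, $w_t\le\sqrt{2/k}$. If $x$ is played $n_x$ times in $I$, then $\sum_xn_x\le W$, and Cauchy--Schwarz gives $w(I)\le\sum_x\sqrt{8n_x}\le\sqrt{8SAW}$.
\end{proof}

\noindent\textbf{Proving \eqref{eq:main}.} Let $Y_t=p_t(x_t)\cdot\gamma-\gamma(s_{t+1})$ if $t$ lies in a calm block and $\spn(\gamma)\le D$, and let $Y_t=0$ otherwise. Both conditions are determined before $s_{t+1}$ is drawn. So \eqref{eq:azuma}, with $\sigma=D/2$ and $\ell=2L$, gives $\sum_{t=1}^TY_t\le D\sqrt{TL}$ with probability at least $1-\delta$. Assume that this holds and that $\EE$ holds. We claim that every block $I$ satisfies
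\[
\sum_{t\in I}\bigl(\rho_t^*-r_t(x_t)\bigr)\le\frac{Wv_p(I)}{\bar\eta}+2Wv_r(I)+D\eta|I|+\sum_{t\in I}Y_t+D\bigl[1+w(I)+8\sqrt{SL}\,w(I)\bigr].
\]
If $I$ is not calm, the first term on the right exceeds $W$ and the others are nonnegative. If $I$ is calm, sum Proposition~\ref{prop:step} over $t\in I$, writing
\[
p_t(x_t)\cdot\gamma-\gamma(s_t)=Y_t+\bigl(\gamma(s_{t+1})-\gamma(s_t)\bigr).
\]
The differences in parentheses add up to at most $D$ in each episode, and there are at most $1+w(I)$ episodes. This proves the claim.

By Lemma~\ref{lem:count}, the square bracket is at most $1+9\sqrt8\,S\sqrt{AWL}\le27S\sqrt{AWL}$. There are at most $T/W+1\le2T/W$ blocks. Summing over them, and using \eqref{eq:budget} and $\sqrt T\le T/\sqrt W$, gives \eqref{eq:main}.

\medskip\noindent\textbf{Proving \eqref{eq:tuned}.} Put $X=B^{1/4}S^{2/3}A^{1/2}T^{3/4}$. From $1\le B\le3T$ we get $1\le W^*\le3X$. If $W^*>T$, then $\Reg\le T\le3X$. Otherwise \eqref{eq:main} applies with $W^*\le W\le2W^*$, and it suffices to note that
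\[
\frac{B_pW^*}{\eta^*}\le\eta^*T\le\sqrt{BW^*T}\le\sqrt3X,\qquad B_rW^*\le3X\Bigl(\frac BT\Bigr)^{1/4}\le4X,\qquad\frac{S\sqrt A\,T}{\sqrt{W^*}}\le X.\tag*{\qedsymbol}
\]

\section{Proof of Theorem~\ref{thm:borl}}\label{app:borl}
We use the following guarantee for EXP3.P \citep[Section 3.2]{BC12}. Suppose that there are $K$ rounds and $n\ge2$ arms, with gains in $[0,1]$ that may depend on the past but not on the current draw. Then, with probability at least $1-\delta$, no arm's total gain exceeds that of EXP3.P by more than $O(\sqrt{Kn}\log(n/\delta))$.

Keep $X$ as above. Since $H\le4X$, we may assume $H\le T$. Let $K=\lceil T/H\rceil$. At the start of phase $i$, imagine running \sw{} from the current state with every $j\in J$, independently of the draw $j_i$ of EXP3.P. The real trajectory is run $j_i$. Let $g_{i,j}$ be the gain of run $j$, and let $G_{i,j}\in[0,H]$ be the sum of the mean rewards along it.

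By \eqref{eq:azuma}, with probability at least $1-\delta$ we have $|Hg_{i,j}-G_{i,j}|\le\sqrt{2H\log(2K|J|/\delta)}$ for all $i,j$, as clipping can only reduce this difference. Hence, with probability at least $1-2\delta$,
\[
\max_{j\in J}\sum_{i=1}^K(G_{i,j}-G_{i,j_i})\le\tilde O\bigl(H\sqrt K+K\sqrt H\bigr)=\tilde O(X).
\]

We have $1\le W^*\le H$ and $T^{-1/2}\le\eta^*/(S^{1/3}A^{1/4})\le3$. So some fixed $j\in J$ agrees with $(W^*,\eta^*)$ up to constant factors. In each complete phase, apply Theorem~\ref{thm:main} to run $j$, conditionally on the past, with horizon $H$ and confidence parameter $\delta H/T$. This leaves $L$ unchanged, and the failure probabilities add up to at most $4\delta$. For fixed $L,W,\eta$, the right side of \eqref{eq:main} is linear in $(B_r,B_p,T)$, so these bounds add up to $\tilde O(DX)$ by the calculation in Appendix~\ref{app:main}. An incomplete last phase costs at most $H\le4X$. Thus $\sum_t\rho_t^*-\sum_iG_{i,j}\le\tilde O(DX)$, and adding the previous display completes the proof.\qed

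\end{document}
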